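# On the Modularity of Hypernetworks without Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti and Wolf showed that, when best approximations are unique, a neural network needs $\Omega(\epsilon^{-m/r})$ parameters to approximate all $r$-smooth functions of $m$ variables to accuracy $\epsilon$. Their argument selects the optimal weights continuously, with the help of an identifiability theorem for deep networks. We give a one-page proof in which no weights are selected. A network with $N$ parameters can interpolate only a null set of data at more than $N$ points. If it approximated too well, Brouwer's fixed point theorem would force it to interpolate all small data. We also prove the matching upper bound for hypernetworks by a direct construction. Together, the two bounds give the modularity of hypernetworks, with the original rates and under weaker hypotheses.

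## 1 Introduction

A conditional model approximates a function $y(x,I)$ in which $I$ specifies a task and $x$ is an input to that task. A hypernetwork does this with two networks. The first, $f$, reads $I$ and writes the weights of the second, the primary network $g$, which is then applied to $x$. Galanti and Wolf [1] call such a model *modular* if $g$ need not be larger, up to a constant factor, than a network that fits each task separately.

Their proof of modularity consists of a lower bound for ordinary networks [1, Thm. 1] and a matching upper bound for the primary network [1, Thm. 4]. Both rest on a continuous selector, a continuous map from targets to nearly optimal weights. This map is hard to build because many weight vectors represent the same function. In [1], the activation is replaced by a meromorphic one for which networks are identifiable [2], and degenerate networks are excluded by an additional assumption. Local branches of the set of minimizers are then glued together and transferred back to the original activation. The lower bound also requires a modified Bernstein width and the Borsuk–Ulam theorem. More than a dozen lemmas are involved, and we show that this construction can be avoided in both theorems.

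**Contributions** **(i)** Thm. 1 proves the lower bound of [1] from two short lemmas and Brouwer's theorem. It keeps one of the two standing assumptions of [1] and drops the other. It also drops the requirement that non-constant targets are not networks, and it allows any locally Lipschitz activation. **(ii)** Thm. 2 proves the upper bound of [1], using neither standing assumption and no non-representability requirement. We do not revisit the results of [1] on embedding methods or structured targets.

**Related Work** The closest work is [1]. Its two bounds are applied to operator learning in [3], and we know of no other proof of them. DeVore, Howard and Micchelli [4] proved the lower bound when the *parameters* depend continuously on the target, and our test functions are their sums of bumps. Asking only that the *approximating function* vary continuously in a set of small dimension is the viewpoint of Aleksandrov widths (see [5]). Our fixed point step is a classical device of dimension theory. It is combined with a null-set argument in Kulpa's proof of invariance of domain [6], and null sets are used to count network parameters in [7]. Our two lemmas are also known: the first appears in [8], and the second is a standard fact about best approximation that is also used in [1]. We prove both. The new observation is that these facts suffice, so the weights never have to be recovered from the function.

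For the upper bound, we borrow Yarotsky's splitting of a partition of unity into residue classes modulo 3 [9, Sec. 5.1.1] and apply it to the task variable. Powers [10] relates continuous weight generation to the realization of finite mixtures. We also mix local solutions, and the splitting keeps the network size independent of how many are mixed.

## 2 Problem Setup

Let $\mathcal X=[-1,1]^{m_1}$, $\mathcal I=[-1,1]^{m_2}$ and $m=m_1+m_2$. For a target $y:\mathcal X\times\mathcal I\to\mathbb R$, write $y_I=y(\cdot,I)$. A **hypernetwork** is a model $g(x;f(I))$ in which $f$ and $g$ are neural networks and $f(I)$ is the parameter vector of $g$.

### 2.1 Terminology and Notations

We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|_\infty$ for the uniform norm of a function. Sets of functions carry the uniform topology. The Sobolev ball $\mathcal W_{r,m}$ consists of the functions $y\in C^r([-1,1]^m)$ with

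$$\|y\|_{C^r}:=\sum_{\alpha_1+\dots+\alpha_m\le r}\|D^\alpha y\|_\infty\le1 .$$

A neural network with activation $\sigma$ is a function

$$f(x;\theta)=W^k\sigma\big(W^{k-1}\cdots\sigma(W^1x+b^1)\cdots+b^{k-1}\big),$$

where $\theta\in\mathbb R^N$ lists the entries of all the $W^i$ and $b^i$. Fixing the layer sizes and a closed set $\Theta\subset\mathbb R^N$ defines a *class* $\mathcal F=\{f(\cdot;\theta):\theta\in\Theta\}$, of complexity $N_{\mathcal F}=N$. Its error on a set of targets $\mathbb Y$ is

$$d(\mathcal F;\mathbb Y)=\sup_{y\in\mathbb Y}\ \inf_{p\in\mathcal F}\|y-p\|_\infty .$$

In [1], $\sigma$ is piecewise $C^1$, which includes continuity, and $\sigma'$ has bounded variation. Then $\sigma'$ is bounded, so $\sigma$ is Lipschitz. We only require $\sigma$ to be locally Lipschitz.

**Assumptions** The theorems of [1] are stated under two standing assumptions. We use only the first, together with the boundedness condition that accompanies it in [1, Sec. 2.1].

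**Assumption 1 (Unique Approximation).** *Each $y\in\mathbb Y$ has exactly one nearest function $P(y)$ in $\mathcal F$. There is an $R<\infty$ such that every $P(y)$ equals $f(\cdot;\theta)$ for some $\theta\in\Theta$ with $|\theta|\le R$.*

The vector $\theta$ need not be unique, and $R$ may depend on $\mathcal F$ in any way. We do not use the second assumption of [1], that an extra neuron strictly reduces the error.

## 3 Degrees of Approximation

The main theorem says how large a network must be to approximate every smooth target.

**Theorem 1.** *Let $\mathcal F$ be a class of neural networks with a locally Lipschitz activation, satisfying Assumption 1 for $\mathbb Y=\mathcal W_{r,m}$. Then*

$$d(\mathcal F;\mathcal W_{r,m})\ \ge\ c\,N_{\mathcal F}^{-r/m},$$

*where $c>0$ depends only on $r$ and $m$. In particular, $d(\mathcal F;\mathcal W_{r,m})\le\epsilon$ implies $N_{\mathcal F}=\Omega(\epsilon^{-m/r})$.*

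Complete proofs are in the appendix. Informally, we take more than $N_{\mathcal F}$ grid points and a small vector $z$ of values that no best approximation takes on them. If the error is small, we can choose a target that compensates exactly for its own approximation error, so that its best approximation takes the values $z$ after all.

Thm. 1 contains [1, Thm. 1], which further requires that $\mathcal F$ have no non-constant member in $\mathcal W_{r,m}$. Removing this condition is useful. For a smooth activation with unrestricted weights, any network can be moved into $\mathcal W_{r,m}$ by shrinking its last layer.

**Remark.** Uniqueness cannot be omitted, even under the two conditions printed in the statement of [1, Thm. 1]. We adapt an idea of Maiorov and Pinkus [11]. Let $m=1$ and $r\ge2$. Take $C^1$ quadratic splines $p_1,p_2,\dots$ supported in $[-2,2]$, none of them $C^2$ on $(-1,1)$, whose restrictions are dense in $C([-1,1])$. Put $\sigma(t)=\sum_jc_jp_j(t-4j)$, with $c_j>0$ so small that $\sigma'$ is integrable and of bounded variation.

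Consider the three-parameter class $a\sigma(wx+b)$ with $w=1$, $b\in\{4,8,\dots,4J\}$ and $|a|\le\max_{j\le J}1/c_j$. Its parameter set is compact, its only $C^2$ member is $0$, and it contains $p_1,\dots,p_J$. Since $\mathcal W_{r,1}$ is totally bounded, its error tends to $0$ as $J\to\infty$.

## 4 Expressivity of Hypernetworks

The upper bound concerns the following activations, defined in [1].

**Definition 1 (Universal activation).** *An activation $\sigma$ is universal if, for all $r,n\in\mathbb N$, error at most $\epsilon$ on $\mathcal W_{r,n}$ is attained by classes of $\sigma$-networks of complexity $\mathcal O(\epsilon^{-n/r})$.*

**Theorem 2 (Modularity of Hypernetworks).** *Let $\sigma$ be universal and locally Lipschitz, and let $0<\epsilon\le1$. There is a class $\mathcal G$ of $\sigma$-networks $g$, with $N_{\mathcal G}=\mathcal O(\epsilon^{-m_1/r})$, such that for every $y\in\mathcal W_{r,m}$ some ReLU network $f$ satisfies*

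$$\sup_{I\in\mathcal I}\|g(\cdot;f(I))-y_I\|_\infty\le\epsilon .$$

*The implied constant depends only on $\sigma$, $r$, $m_1$ and $m_2$.*

Every member of $\mathcal W_{r,m_1}$ is a task $y_I$ of some $y\in\mathcal W_{r,m}$. By Thm. 1, a class satisfying Assumption 1 needs $\Omega(\epsilon^{-m_1/r})$ parameters to fit these tasks even one at a time. Thm. 2 attains this order with generated weights, which is modularity in the sense of [1].

**Proof sketch of Thm. 2** Fit one network at each point of a fine grid in $\mathcal I$, and average their outputs with a partition of unity. Color the grid with $3^{m_2}$ colors, so that two points of the same color are never active together. One copy of the architecture per color then suffices, because a copy can change its weights while its output is switched off.

## 5 Conclusions

Neither half of the modularity theorem needs identifiability. The lower bound uses only the continuity of the best approximating function and the Lipschitz dependence of a network on its weights. The upper bound uses only the ability to run a fixed number of networks in parallel. As in [1], the lower bound is conditional on Assumption 1. This is a strong condition, and we do not claim that it holds for standard architectures.

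## Broader Impact

This paper simplifies existing theory and introduces no new model or application.

## A Preliminaries

### A.1 Classical Results

Each of the two proofs quotes one classical theorem.

- **Brouwer's theorem** (for Thm. 1). Every continuous map from a closed cube in $\mathbb R^n$ to itself has a fixed point.
- **Universal approximation** [12] (for Thm. 2). Every continuous map from a closed cube to a Euclidean space is a uniform limit of ReLU networks with one hidden layer.

### A.2 Lemmas

In both lemmas, $\sigma$ is locally Lipschitz.

**Lemma 1.** *For every architecture and every $R<\infty$ there is an $L>0$ such that*

$$\|f(\cdot;\theta)-f(\cdot;\theta')\|_\infty\le L\,|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in[-R,R]^N .$$

*Proof.* The map $(x,\theta)\mapsto f(x;\theta)$ is built from coordinate functions by finitely many sums, products and applications of $\sigma$. Each operation preserves the property of being Lipschitz on bounded sets. Hence the map is Lipschitz on the product of the input cube and $[-R,R]^N$. ∎

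**Lemma 2.** *Under Assumption 1, the map $P:\mathbb Y\to\mathcal F$ is continuous.*

*Proof.* The values of $P$ lie in $K=\{f(\cdot;\theta):\theta\in\Theta,\ |\theta|\le R\}\subset\mathcal F$, which is compact by Lem. 1. Let $y_i\to y$ in $\mathbb Y$, and let $p\in K$ be a cluster point of the sequence $P(y_i)$. Passing to the limit along a subsequence in

$$\|y_i-P(y_i)\|_\infty\le\|y_i-P(y)\|_\infty$$

gives $\|y-p\|_\infty\le\|y-P(y)\|_\infty$. By uniqueness, $p=P(y)$. A sequence in a compact set with a single cluster point converges to it, so $P(y_i)\to P(y)$. ∎

## B Proofs of the Main Results

### B.1 Proof of Thm. 1

Put $N=N_{\mathcal F}$, $s=\lfloor N^{1/m}\rfloor+1$ and $n=s^m$, so that $n>N$ and $s\le2N^{1/m}$. Divide $[-1,1]^m$ into $n$ cubes of side $2/s$, with centers $x_1,\dots,x_n$.

**Step 1: targets take all small values on the grid.** Fix a smooth function $\phi$ supported in $(-1,1)^m$ with $\phi(0)=1$, and let $A=\|\phi\|_{C^r}$. For $u\in\mathbb R^n$, define

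$$y_u(x)=\sum_{j=1}^n u_j\,\phi\big(s(x-x_j)\big).$$

The $j$-th summand is supported in the interior of the $j$-th cube. Therefore $y_u(x_j)=u_j$ and $\|y_u\|_{C^r}\le As^r|u|$. With $\delta=1/(As^r)$, the linear map $u\mapsto y_u$ sends $Q=[-\delta,\delta]^n$ into $\mathcal W_{r,m}$.

**Step 2: networks miss some small values.** Take $R$ from Assumption 1 and $L$ from Lem. 1, and let

$$Z=\big\{\big(f(x_1;\theta),\dots,f(x_n;\theta)\big):\theta\in[-R,R]^N\big\}\subset\mathbb R^n .$$

Cut $[-R,R]^N$ into $t^N$ equal cubes. By Lem. 1, $Z$ is covered by $t^N$ cubes of side $2LR/t$. Their total volume $(2LR)^n\,t^{N-n}$ tends to $0$ as $t\to\infty$. Thus $Z$ has measure zero, and we can choose $z\in\mathbb R^n\setminus Z$ with $|z|\le\delta/2$.

**Step 3: a fixed point.** Suppose that $d(\mathcal F;\mathcal W_{r,m})\le\delta/2$. Define $T:Q\to\mathbb R^n$ by

$$T(u)_j=z_j+y_u(x_j)-P(y_u)(x_j).$$

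This map is continuous by Lem. 2. It sends $Q$ into $Q$, because

$$|T(u)|\le|z|+\|y_u-P(y_u)\|_\infty\le\delta .$$

By Brouwer's theorem, $T(u)=u$ for some $u\in Q$. Since $y_u(x_j)=u_j$, this says that $P(y_u)(x_j)=z_j$ for all $j$. But $P(y_u)$ has a parameter vector in $[-R,R]^N$, so $z\in Z$, a contradiction.

Hence

$$d(\mathcal F;\mathcal W_{r,m})>\frac{\delta}{2}\ge\frac{N^{-r/m}}{2^{r+1}A}. \qquad ∎$$

### B.2 Proof of Thm. 2

**Step 1: the primary network.** By universality, there is a class $\mathcal G_0$ of networks $g_0$ with $N_{\mathcal G_0}=\mathcal O(\epsilon^{-m_1/r})$ and $d(\mathcal G_0;\mathcal W_{r,m_1})<\epsilon/3$. It has a hidden layer, since a linear map is at distance at least $1$ from the constant $1$. Let $M=3^{m_2}$. Obtain $\mathcal G$ by multiplying every hidden width by $M$ and leaving the parameters unrestricted. Then

$$N_{\mathcal G}\le M^2N_{\mathcal G_0}=\mathcal O(\epsilon^{-m_1/r}).$$

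The class $\mathcal G$ contains every sum $\sum_{a=1}^M\mu_a\,g_0(\cdot;\omega_a)$. To realize it, stack the first-layer matrices and the biases, place the intermediate matrices in diagonal blocks, and concatenate the output rows after multiplying the $a$-th by $\mu_a$. The resulting parameter vector $\Phi(\mu,\omega)$ is continuous in $(\mu,\omega)$.

**Step 2: local solutions.** Fix $y\in\mathcal W_{r,m}$. By uniform continuity, there is an integer $s\ge1$ such that $\|y_I-y_{I'}\|_\infty\le\epsilon/3$ whenever $|I-I'|\le1/s$. Let $V=\{-s,\dots,s\}^{m_2}$. For each $v\in V$ we have $y_{v/s}\in\mathcal W_{r,m_1}$, so we can choose $\theta_v$ with $\|g_0(\cdot;\theta_v)-y_{v/s}\|_\infty\le\epsilon/3$.

Write $t_+=\max(t,0)$. The functions

$$\lambda_v(I)=\prod_{i=1}^{m_2}\big(1-|sI_i-v_i|\big)_+\qquad(v\in V)$$

are nonnegative and sum to $1$ on $\mathcal I$. Moreover, $\lambda_v(I)>0$ implies $|I-v/s|<1/s$. Hence

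$$\Big\|\sum_{v\in V}\lambda_v(I)\,g_0(\cdot;\theta_v)-y_I\Big\|_\infty\le\frac{2\epsilon}{3}\qquad\text{for all }I\in\mathcal I. \tag{1}$$

**Step 3: one copy per color.** Split $V$ into its residue classes $V_1,\dots,V_M$ modulo $3$, and define the continuous functions

$$\mu_a(I)=\sum_{v\in V_a}\lambda_v(I),\qquad \omega_a(I)=\sum_{v\in V_a}\min\big\{1,(2-|sI-v|)_+\big\}\,\theta_v .$$

Suppose that $v\in V_a$ and $\lambda_v(I)>0$, so that $|sI-v|<1$. Every other $v'\in V_a$ has $|v-v'|\ge3$, and hence $|sI-v'|>2$. It follows that $\omega_a(I)=\theta_v$. The continuous map $S(I)=\Phi(\mu(I),\omega(I))$ therefore satisfies

$$g(\cdot;S(I))=\sum_{a=1}^M\sum_{v\in V_a}\lambda_v(I)\,g_0(\cdot;\omega_a(I))=\sum_{v\in V}\lambda_v(I)\,g_0(\cdot;\theta_v). \tag{2}$$

**Step 4: the weight generator.** Let $L$ be the constant of Lem. 1 for $g$ and the radius $1+\max_I|S(I)|$. By universal approximation, there is a ReLU network $f$ with $|f(I)-S(I)|\le\min\{1,\epsilon/(3L)\}$ on $\mathcal I$. Then $\|g(\cdot;f(I))-g(\cdot;S(I))\|_\infty\le\epsilon/3$. Together with (1) and (2), this gives $\|g(\cdot;f(I))-y_I\|_\infty\le\epsilon$ for all $I\in\mathcal I$. ∎
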